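# Ramping Events Extracted from Noise: Negative Association of Sliding-Window Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solar ramping events can be extracted by comparing each day with a quantile of the preceding days, and then modeled by a point process with interactions. The windows overlap, so the extraction creates dependence even when the weather has none. We determine the sign and size of this dependence. For exchangeable data, ranks within trailing windows of all lengths are negatively associated, which extends the classical independence of sequential ranks. For window maxima, the conclusion survives arbitrary daily and seasonal profiles under Gumbel noise. We also give an exact covariance identity that allows any spatial dependence. With window length $w$ and event rate $\mu$, the long-run variance of the event count is asymptotically $\frac45(\pi w\mu(1-\mu))^{-1/2}$ times its binomial value. On independent noise, the least-squares and likelihood estimates of every interaction have nonpositive limits.

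*Keywords:* ramping events, sequential ranks, negative association, records, conformal p-values.

## 1. Introduction

Abrupt changes in solar radiation matter to grid operators, who need to know whether one such event makes another more likely. Zhang et al. (2021) study this in two stages. They mark a day as a ramping event when its readings pass an extreme quantile of a sliding window. They then fit the categorical point process of Juditsky et al. (2020) and interpret its parameters as influences between events.

The first stage, however, has a memory of its own. We ask: *what does the procedure find when the raw readings are noise?* In particular, can extraction alone make events appear to excite one another?

The question is delicate for three reasons. (i) Overlapping windows produce two effects of opposite sign. (ii) A daily event is a nonlinear function of many ranks, and the likelihood is a nonlinear function of many events, so pairwise calculations do not suffice. (iii) The leading terms in the variance of the event count cancel.

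We make three contributions. First, we prove that sliding-window ranks are negatively associated. This is a finite-sample correlation inequality for random permutations, and it also covers rolling conformal p-values. Second, we find the covariance structure of the events and their long-run variance, with its sharp constant. Third, we show that on independent noise the fitted interactions of one-sided events converge to nonpositive values. We also show that the single-location model cannot reproduce how regular rare extracted events are.

Section 2 defines the extraction rule and the estimators. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. All proofs are in Appendix A.

### 1.1. Motivation with an example

Take one i.i.d. reading per day, and declare an event when it exceeds the previous 30 readings. The event rate is $1/31$.

An event today suggests that the reference readings were low, which favors further events. If the window were frozen, the conditional rate would rise to $1/16$. But today's large reading also enters the later windows, which discourages further events. For a sliding window, the conditional rate $s\le30$ days later is $1/(31+s)$.

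Here the second effect wins, though only narrowly at short lags. We will see that it never loses, for any quantile, any window lengths, and any increasing functions of disjoint sets of days.

### 1.2. Related work

The rank of an i.i.d. observation among *all* its predecessors is independent of the earlier ranks (Rényi, 1962; Barndorff-Nielsen, 1963). Record indicators remain independent in the non-stationary $F^\alpha$-scheme (Nevzorov, 2001). Ranks in a finite trailing window are used in control charts by Hackl and Ledolter (1992).

A window of length one gives the descent process, which Borodin, Diaconis and Fulman (2010) show to be determinantal. In that case negative association follows by applying the Gaussian criterion of Joag-Dev and Proschan (1983) to consecutive differences. The argument fails for longer windows, because two comparisons with a common reference are positively correlated. Counts of window records are a type of consecutive pattern enumerated by Kitaev (2007).

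In conformal inference, a growing calibration set gives independent p-values (Vovk, Gammerman and Shafer, 2005), and a fixed one gives positively dependent p-values (Bates et al., 2023). Lu et al. (2025) point out that a sliding set loses independence. In risk management, Escanciano and Pei (2012) show that the usual count test is inconsistent for rolling empirical quantiles, and Lis (2026) observes reduced dispersion of rolling p-values in simulations. We know of no earlier proof of negative association for general sliding windows, or of the variance law in Theorem 3.3.

Our induction conditions on the position of the maximum, as Johnson, Leader and Long (2020) do to prove positive correlation in the strong Bruhat order. Their conditional means are monotone in that position, so Chebyshev's inequality completes their argument. Ours are not monotone, and we use a concave-majorant argument instead. The variance calculation uses the orthogonal decomposition of Hoeffding (1948).

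## 2. Model and Event Extraction

At one location, list the readings in time order as $X_1,X_2,\dots$. Let $I_t$ index the $b$ readings of day $t$. The reference window of day $t$ consists of the $w$ readings just before it, where $w$ is a multiple of $b$. For $1\le a\le b$ and $1\le r\le w$, define two indicators:

- $\omega_t^+=1$ if at least $a$ readings of day $t$ exceed the $r$-th largest reference reading;
- $\omega_t^-=1$ if at least $a$ of them fall below the $r$-th smallest.

Zhang et al. use $b=48$, $w=1440$, $a=2$ and tail level $0.0005$. This gives $r=1$ when empirical quantiles are order statistics. Their two-state code distinguishes $\omega^+$ from $\omega^-$, and their single-state code is $\max(\omega^+,\omega^-)$.

We consider two kinds of noise.

- **(E)** The readings are exchangeable and almost surely distinct. Ties may be broken at random.
- **(S)** $X_i=\theta_i+\xi_i$, where the $\theta_i$ are arbitrary constants and the $\xi_i$ are i.i.d. standard Gumbel.

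Up to an increasing transformation, (S) is the $F^\alpha$-scheme. It permits any trend and any daily or seasonal profile.

The *rank profile* of reading $i$ lists its ranks in all trailing windows:
$$N_i=(N_i(l))_{l<i},\qquad N_i(l)=\#\{u:\ l\le u<i,\ X_u<X_i\}.$$
The *record profile* of day $t$ is
$$M_t=\big(\mathbf 1\{X_i>X_u\text{ for all }u\in I_l\cup\dots\cup I_{t-1}\}\big)_{i\in I_t,\ l<t}.$$

Random vectors $V_1,V_2,\dots$ are *negatively associated* (NA) if
$$\operatorname{Cov}\big(f(V_i:i\in A),\,g(V_i:i\in B)\big)\le0$$
for all disjoint finite $A,B$ and all coordinatewise nondecreasing $f,g$. Nondecreasing functions of disjoint subfamilies are again NA, and so is a union of independent NA families (Joag-Dev and Proschan, 1983).

### 2.1. Model estimation

For binary events $\omega_{tk}$ at $K$ locations, the point process model with memory $d$ is
$$\mathbb P[\omega_{tk}=1\mid\text{past events}]=p_{tk}:=\beta_k+\sum_{s=1}^d\sum_{\ell=1}^K\beta^s_{k\ell}\,\omega_{(t-s)\ell}.\tag{1}$$
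For $0\le\rho<1/2$, let $\mathcal X_\rho$ be the set of parameters for which each of these affine functions maps $[0,1]^{Kd}$ into $[\rho,1-\rho]$.

Both estimators minimize $\sum_{t\le T}\sum_kL(\omega_{tk},p_{tk})$ over $\mathcal X_\rho$.

*Least squares (LS)* uses $L(\omega,p)=\frac12(\omega-p)^2$.

*Maximum likelihood (ML)* uses $L(\omega,p)=-\omega\ln p-(1-\omega)\ln(1-p)$, with $\rho>0$.

## 3. Theory

We begin with the sign of the dependence.

**Theorem 3.1** (Negative association).

1. *Under (E), the rank profiles $N_1,N_2,\dots$ are NA. Consequently, for all $a,b,r,w$, the daily vectors $(\omega_t^+,-\omega_t^-)$ are NA.*
2. *Under (S), for any division of the readings into consecutive nonempty days, the record profiles $M_1,M_2,\dots$ are NA. Consequently, for $r=1$ and all $a,b,w$, the events $\omega_t^+$ are NA.*

Part 1 contains the independence of sequential ranks. Indeed, applying it to $X$ makes the ranks $N_i(1)$ NA; they are uncorrelated, and uncorrelated NA variables are independent.

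**Remark 1** (Tail bounds). Shao (2000) proves that $\mathbb Eh(\sum Y_t)\le\mathbb Eh(\sum Y_t^*)$ for convex $h$, when the $Y_t$ are NA and the $Y_t^*$ are independent with the same marginals. So in either part of the theorem, if $\mu$ is the average event probability,
$$\mathbb P\Big[\sum_{t=1}^T\omega_t^+\ge Tx\Big]\le\exp\Big(-T\Big[x\ln\frac x\mu+(1-x)\ln\frac{1-x}{1-\mu}\Big]\Big),\qquad \mu<x<1.$$
The matching lower-tail bound also holds. General bounds for finitely dependent variables (Janson, 2004) lose a factor of order $w/b$ in the exponent.

**Remark 2** (Conformal p-values). Suppose the fixed weights $\lambda_{iu}\ge0$ are nondecreasing in $u$. Then $\sum_{u<i}\lambda_{iu}\mathbf 1\{X_u<X_i\}$ is a nonnegative combination of the entries of $N_i$. Hence conformal p-values of exchangeable scores are NA for any deterministic schedule of trailing windows. The same is true for fixed recency weights of the kind used by Barber et al. (2023).

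**Remark 3** (Necessity of the restrictions). Windows cannot have gaps: for i.i.d. data, $\mathbf 1\{X_2>X_1\}$ and $\mathbf 1\{X_3>X_1\}$ have covariance $1/12$. Part 2 does not extend to general ranks: if $(e^{\theta_i})=(1,2,1)$, then $\mathbf 1\{N_2(1)\ge1\}$ and $\mathbf 1\{N_3(1)\ge1\}$ have covariance $1/36$.

The next result needs no monotonicity, so it covers two-sided events. It also allows any dependence between locations.

**Theorem 3.2** (Covariance identity). *Let $b=1$, and let the vectors $(X_{t1},\dots,X_{tK})$, $t\in\mathbb Z$, be i.i.d. with continuous marginals. Put*
$$R_{tk}=\#\{u:\ t-w\le u<t,\ X_{uk}<X_{tk}\},\qquad Y_t=(f_k(R_{tk}))_{k\le K},$$
*where the $f_k$ are arbitrary. Let $\mathcal F_0$ be generated by the readings up to day $0$. Then*
$$\operatorname{Cov}(Y_0,Y_s)=-\frac{s}{w+1-s}\operatorname{Cov}\big(\mathbb E[Y_s\mid\mathcal F_0]\big),\qquad1\le s\le w.\tag{2}$$

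Thus every lagged covariance matrix is symmetric and negative semidefinite. In particular, these covariances show no direction of propagation between locations.

For a stationary binary sequence with mean $\mu$, define the *dispersion*
$$D=\lim_{T\to\infty}\frac{\operatorname{Var}(\omega_1+\dots+\omega_T)}{T\mu(1-\mu)}.$$
Independent events have $D=1$.

**Theorem 3.3** (Dispersion of extracted events). *Let the readings be i.i.d. and continuous, with $a=b=1$. Put $n=w+1$, so that $\omega_t^+$ has mean $\mu=r/n$, and set*
$$\Lambda=\binom nr^2\Big/\binom{2n}{2r},\qquad\bar D=\frac{n\Lambda-1}{n-1}.$$
*The dispersion of $(\omega_t^+)$ satisfies*
$$\tfrac23\bar D<D\le\bar D<\tfrac12.$$
*Along any sequence with $\min(r,n-r)\to\infty$,*
$$D\sim\frac{4}{5\sqrt{\pi n\mu(1-\mu)}}.$$

For $r=1$, the elementary calculation in Section 1.1 gives $D=\frac{2n}{w}\sum_{s=1}^w\frac1{n+s}-1$. This is the classical descent value $1/3$ at $w=1$, and it tends to $2\ln2-1$.

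We now turn to the fitted model.

**Theorem 3.4** (Limits of the LS and ML estimates). *Suppose that the locations are independent, each with i.i.d. continuous readings. Fit (1) to the events $\omega^+_{tk}$, with any $a,b,r,w,d$. As $T\to\infty$, each of the two estimators converges almost surely to a deterministic limit in which $\beta^s_{k\ell}\le0$ for all $k,\ell,s$. The same holds for $\omega^-$.*

**Theorem 3.5** (Dispersion of the model). *A stationary process that follows (1) with $K=1$, parameters in $\mathcal X_0$, $\sum_s\beta^s_{11}<1$ and mean $0<\mu\le1/2$ has $D\ge1-2\mu$. This bound is attained.*

For $\mu\le1/4$, therefore, no such model matches the dispersion in Theorem 3.3, whatever its memory. For fixed $\mu<1/2$, it overstates the long-run variance by a factor of order at least $\sqrt w$.

## 4. Numerical study

The table evaluates the formulas of Section 3. No simulation is involved.

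| $w$ | $r$ | $\mu$ | Proved range of $D$ | Asymptotic formula | Smallest model value |
|---|---|---|---|---|---|
| 30 | 1 | 0.032 | 0.327–0.492 | 0.459 | 0.935 |
| 30 | 3 | 0.097 | 0.204–0.307 | 0.274 | 0.806 |
| 199 | 10 | 0.050 | 0.117–0.177 | 0.146 | 0.900 |
| 999 | 100 | 0.100 | 0.038–0.059 | 0.048 | 0.800 |

The exact value in the first row is $0.383$. Since the autocovariances are nonpositive and vanish beyond lag $w$, the variance ratio at a finite horizon $T$ lies between $D$ and $D+w/T$.

With the settings of Zhang et al. and noise (E), an upper event occurs when the day holds the two largest of 1488 readings. Hence $\mu=(48\cdot47)/(1488\cdot1487)\approx0.00102$. By Theorem 3.1, any five given days are all events with probability at most $\mu^5$. So five or more upper events in a year at one location have probability at most $\binom{365}5\mu^5<10^{-4}$.

## 5. Conclusion and future work

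Sliding-window extraction turns exchangeable noise into one-sided events that repel one another. Positive interactions that persist in large samples therefore cannot be blamed on window overlap alone, whereas negative ones can. A seasonal profile may still produce positive coefficients in a stationary fit. Under (S) with $r=1$, that happens through the changing event rates, since the upper events themselves remain NA.

Two extensions remain open. For merged two-sided events and for spatially dependent readings, we have proved only the covariance identity, and only for $b=1$. It would also be useful to have exponential tail bounds that use the small variance in Theorem 3.3.

## Appendix A: Proofs

We first prove a deterministic inequality. Fix weights $\pi_1,\dots,\pi_n>0$. Call an index $t$ *low* for $\phi\in\mathbb R^n$ if $\phi_t$ is at most every trailing weighted average, that is,
$$\sum_{u=l}^{t-1}\pi_u(\phi_u-\phi_t)\ge0\qquad\text{for all }1\le l<t.$$

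**Lemma A.1.** *Suppose that $\sum_{u\le t}\pi_u\phi_u\le0$ for all $t$, with equality at $t=n$. If every index is low for $\phi$ or low for $\psi$, then $\sum_t\pi_t\phi_t\psi_t\le0$.*

*Proof.* Put $x_t=\pi_1+\dots+\pi_t$ and $x_0=0$. Let $S$ be the continuous function with $S(0)=0$ and slope $\phi_t$ on $[x_{t-1},x_t]$. Then $S\le0$ and $S(x_n)=0$. The index $t$ is low for $\phi$ exactly when the line extending the $t$-th piece lies on or above $S$ throughout $[0,x_t]$.

We use induction on $n$. For $n=1$ we have $\phi=0$.

Suppose that $n$ is low for $\phi$. Taking $l=1$ gives $\phi_n\le0$, while $S(x_{n-1})\le0$ gives $\phi_n\ge0$. So $\phi_n=0$, and the induction hypothesis applies to the first $n-1$ entries.

Otherwise $n$ is low for $\psi$. Let $C$ be the least concave majorant of $S$ on $[0,x_{n-1}]$. It satisfies $C\le0$, agrees with $S$ at both endpoints, and bends only at nodes where it touches $S$. Its slopes therefore satisfy $0\ge c_1\ge\dots\ge c_{n-1}$, and $\pi_n\phi_n=-\sum_{t<n}\pi_tc_t$.

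Write $c_t=-\sum_{l\le t}\lambda_l$ with $\lambda_l\ge0$, and put $\tilde\phi_t=\phi_t-c_t$ for $t<n$. Then
$$\sum_{t\le n}\pi_t\phi_t\psi_t=\sum_{t<n}\pi_t\tilde\phi_t\psi_t-\sum_{l<n}\lambda_l\sum_{t=l}^{n-1}\pi_t(\psi_t-\psi_n)\le\sum_{t<n}\pi_t\tilde\phi_t\psi_t.$$

The function associated with $\tilde\phi$ is $\tilde S=S-C$, which is nonpositive and vanishes at $x_{n-1}$. It remains to check that an index $t<n$ that is low for $\phi$ is also low for $\tilde\phi$.

Let $x_j$ be the last node with $j\le t-1$ at which $C=S$. Then $C$ is affine on $[x_j,x_t]$. So the line $\tilde L$ extending the $t$-th piece of $\tilde S$ lies on or above $\tilde S$ on that interval. In particular,
$$\tilde L(x_j)\ge0\ge\tilde S(x_t)=\tilde L(x_t).$$
Thus $\tilde L$ is nonincreasing, and $\tilde L\ge0\ge\tilde S$ on $[0,x_j]$. Hence $t$ is low for $\tilde\phi$, and the induction hypothesis finishes the proof. ∎

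### Proof of Theorem 3.1

Only the ordering of the readings matters. We may represent it by independent exponential clocks $E_i$, with a smaller clock meaning a larger reading. Under (E) the ordering is uniform, and we take all rates equal to one. Under (S) we take $E_i=e^{-X_i}$, which has rate $e^{\theta_i}$.

For an index set $I$, memorylessness gives two facts.

- The minimum $\tau_I=\min_{i\in I}E_i$ is independent of the *pattern* $(E_i-\tau_I)_{i\in I}$.
- Condition on the overall minimum lying in $I$, and subtract it from all clocks. Then the clocks in $I$ have the law of the pattern of $I$. The other clocks are independent of them and have their original joint law.

A *block* means a single reading in part 1 and a day in part 2. Let $F$ and $G$ be nondecreasing functions of the profiles of disjoint sets of blocks $A$ and $B$, centered to have mean zero. We prove $\mathbb E[FG]\le0$ by induction on the number of readings. The case of one reading is trivial.

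Let $J$ be the position of the largest reading, and let $J^*$ be its block.

*Step 1: removing the maximum.* Condition on $J=j$. Delete reading $j$, and delete its block if it becomes empty. The remaining ordering has a law of the same type.

In part 1, $N_j$ is constant and reading $j$ is counted in no other profile. In part 2, entries with $i=j$ equal one, and entries whose window contains $j$ equal zero. In both parts, each profile entry is thus either constant or an entry of the same block's profile in the shortened sequence. By induction, $\operatorname{Cov}(F,G\mid J)\le0$.

If $t\notin A$, then $\mathbb E[F\mid J=j]$ is the same for all $j$ in block $t$. This is trivial in part 1. In part 2, windows containing day $t$ give zero, and the other entries used by $F$ involve only clocks outside that day. The same holds for $G$ when $t\notin B$.

Every block lies outside $A$ or outside $B$. Hence
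$$\mathbb E[FG]\le\mathbb E\big[\mathbb E[F\mid J]\,\mathbb E[G\mid J]\big]=\sum_t\pi_t\phi_t\psi_t,$$
where $\pi_t=\mathbb P[J^*=t]$, $\phi_t=\mathbb E[F\mid J^*=t]$ and $\psi_t=\mathbb E[G\mid J^*=t]$. We now verify the hypotheses of Lemma A.1.

*Step 2: partial sums.* The full sum $\sum_u\pi_u\phi_u$ is $\mathbb EF=0$. For a block $t$ other than the last, let $I$ consist of the readings in blocks $1,\dots,t$. Put $\Delta=\tau_I-\tau_{I^c}$, which is independent of the two patterns.

With the patterns fixed, increasing $\Delta$ can change a comparison only in favor of the later reading. So $\mathbb E[F\mid\Delta]$ is nondecreasing, and it has mean zero. Therefore
$$\sum_{u\le t}\pi_u\phi_u=\mathbb E[F\,\mathbf 1\{\Delta<0\}]\le0.$$

*Step 3: every $t\notin A$ is low for $\phi$.* For $l<t$ we must show
$$\mathbb E[F\mid J^*=t]\le\mathbb E[F\mid l\le J^*<t].\tag{3}$$
We couple the two conditional laws so that every profile except that of block $t$ is no larger under the first.

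For part 1, take a permutation $x$ whose maximum lies in $[l,t-1]$. Form $x'$ by keeping the values outside $[l,t]$ and placing the maximum at $t$. Arrange the other values from $[l,t]$ on $[l,t-1]$, in the same relative order as $x_l,\dots,x_{t-1}$.

Every permutation with its maximum at $t$ has exactly $t-l$ preimages, one for each choice of $x_t$. So this map couples the two uniform conditional laws. The set of values on $[l,t-1]$ has had its maximum replaced by a smaller value. Hence $x'_u\le x_u$ for $l\le u<t$.

Now compare $N_i(l')$ under $x$ and $x'$, for $i\ne t$.

- If $i<l$, nothing changes.
- If $l\le i<t$, comparisons within $[l,t-1]$ are unchanged, and reading $i$ can only lose comparisons with readings before $l$.
- If $i>t$ and $l'\notin(l,t]$, the window holds the same set of values.
- If $i>t$ and $l<l'\le t$, the number of values below $x_i$ is unchanged on $[l,t]$ and does not decrease on $[l,l'-1]$. So it does not increase on $[l',t]$.

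Thus $N_i(x')\le N_i(x)$ for every $i\ne t$, which proves (3).

For part 2, let $I=I_l\cup\dots\cup I_{t-1}$, and subtract the overall minimum from all clocks. Under both conditional laws, use the same pattern on $I$ and the same clocks outside $I\cup I_t$. The minimum of $I$ is zero when $l\le J^*<t$, and positive when $J^*=t$.

Passing to $J^*=t$ therefore lowers all readings of $I$ together, which cannot increase $M_u$ for $u<t$. For $u>t$, windows containing day $t$ now give zero, and the other entries are unchanged. This proves (3).

By the same argument, every $t\notin B$ is low for $\psi$. Lemma A.1 gives $\mathbb E[FG]\le0$, which completes the induction.

*Step 4: daily events.* Let the window of day $t$ start at $l$, and let $i_1<\dots<i_b$ be the day's readings. Let $h_j$ count those among the first $j$ that exceed the $r$-th largest reference reading.

That threshold is the $(r+h_{j-1})$-th largest of the $w+j-1$ readings in $[l,i_j-1]$. Hence
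$$h_j=h_{j-1}+\mathbf 1\{N_{i_j}(l)+h_{j-1}\ge w+j-r\},\qquad h_0=0.$$
It follows that $h_b$, and so $\omega_t^+$, is nondecreasing in the rank profiles of day $t$.

The number of readings below the $r$-th smallest reference reading is $b$ minus the number above the $(w+1-r)$-th largest. So $-\omega_t^-$ is nondecreasing as well. Finally, for $r=1$, the event $\omega_t^+$ is a nondecreasing function of $M_t$. ∎

### Proof of Theorem 3.2

Center each $f_k$ so that $\sum_{x=0}^wf_k(x)=0$. For a set $W$ of $w+1$ days and $i\in W$, let $y_i(W)$ have coordinates $f_k(\#\{u\in W:X_{uk}<X_{ik}\})$. Then $\sum_{i\in W}y_i(W)=0$. Also $Y_t=y_t(W_t)$, where $W_t=[t-w,t]$.

Put $C=W_0\cap W_s$, which has $w+1-s$ elements. For $t\in\{0,s\}$, let $V_t=\sum_{i\in C}y_i(W_t)$.

Permuting the days within $C$ and within $W_s\setminus C$ shows that
$$\mathbb E[Y_0Y_s^\top]=\mathbb E[y_i(W_0)\,y_j(W_s)^\top]\qquad(i\in C,\ j\in W_s\setminus C).$$
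Average over $i$ and $j$, and use $\sum_{j\in W_s\setminus C}y_j(W_s)=-V_s$. This gives
$$\mathbb E[Y_0Y_s^\top]=-\frac{\mathbb E[V_0V_s^\top]}{s(w+1-s)}.$$
Given the readings in $C$, the vectors $V_0$ and $V_s$ are independent and identically distributed. Their common conditional mean is $-s\,\mathbb E[Y_s\mid\mathcal F_0]$. This proves (2). ∎

### Proof of Theorem 3.3

Write $v=\mu(1-\mu)$. A decreasing transformation turns the readings into uniform variables $U_t$. Then $\omega_t^+=\mathbf 1\{U_t<Q_t\}$, where $Q_t$ is the $r$-th smallest of the previous $w$ values. A generic copy $Q$ has the Beta$(r,n-r)$ density $p$, with mean $\mu$ and variance $v/(n+1)$.

*Step 1: an orthogonal expansion.* We have
$$Q=\int_0^1\mathbf 1\Big\{\sum_{i=1}^w\mathbf 1\{U_i\le x\}<r\Big\}\,dx.$$
Expand the integrand as $\sum_Ie_{|I|}(x)\prod_{i\in I}(\mathbf 1\{U_i\le x\}-x)$, over subsets $I$ of $\{1,\dots,w\}$.

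To find the coefficients, replace the indicators by independent Bernoulli$(y)$ variables and take means. This gives $\mathbb P[Q>y]=\sum_j\binom wje_j(x)(y-x)^j$, so
$$e_j=-\frac{p^{(j-1)}}{j!\binom wj},\qquad j\ge1.$$

After integration in $x$, terms with different $I$ are orthogonal. Let $q_j$ be $n/v$ times the total variance of the terms with $|I|=j$. With $\kappa(x,y)=\min(x,y)-xy$,
$$q_j=\frac{n}{v\,(j!)^2\binom wj}\iint p^{(j-1)}(x)\,p^{(j-1)}(y)\,\kappa(x,y)^j\,dx\,dy,\qquad\sum_{j=1}^wq_j=\frac n{n+1}.\tag{4}$$

Now $\mathbb E[\omega_s^+\mid\mathcal F_0]=\mathbb E[Q_s\mid\mathcal F_0]$. This keeps exactly the terms supported on the $c=n-s$ observed coordinates. Counting $(j+1)$-subsets of $\{1,\dots,n\}$ by their second largest element gives
$$\sum_{c=1}^w\frac{n-c}{c}\binom cj=\frac1j\binom n{j+1}=\frac n{j(j+1)}\binom wj.$$
Summing (2) over $s$ therefore yields
$$D=1-\sum_{j=1}^w\frac{2q_j}{j(j+1)}.\tag{5}$$

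*Step 2: finite-sample bounds.* Let $Q'$ be an independent copy of $Q$, and let $P$ be its distribution function. Since $n(x-\mu)p(x)=-(x(1-x)p(x))'$, integration by parts and a beta integral give
$$\mathbb E|Q-Q'|=4\,\mathbb E[(Q-\mu)P(Q)]=\frac4n\int_0^1x(1-x)p(x)^2\,dx=2v\Lambda.$$
Hence $\mathbb E\kappa(Q,Q')=v(1-\Lambda)$. By (4),
$$q_1=\frac nw(1-\Lambda)=1-\bar D,\qquad\sum_{j\ge2}q_j=\bar D-\frac1{n+1}.$$
So (5) becomes
$$D=\bar D-\sum_{j\ge2}\frac{2q_j}{j(j+1)}.\tag{6}$$
The coefficients in this sum are at most $1/3$, which proves $\frac23\bar D<D\le\bar D$.

Also $\Lambda=\binom{2r}r\binom{2n-2r}{n-r}/\binom{2n}n$. Central binomial coefficients are log-convex, so $\Lambda$ is largest at $r=1$, where it equals $n/(2n-1)$. Thus $\bar D\le(n-1)/(2n-1)<1/2$.

*Step 3: the constant.* Let $\min(r,n-r)\to\infty$, and put
$$\varepsilon=(nv)^{-1/2},\qquad\sigma=\sqrt{v/n},\qquad Z=(Q-\mu)/\sigma.$$
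Stirling's formula gives $\bar D\sim\varepsilon/\sqrt\pi$.

Write $Q=\Gamma_r/(\Gamma_r+\Gamma'_{n-r})$, with independent gamma variables of the indicated shapes. This shows that $Z$ converges in law to a standard normal variable $Z_0$, and that $\mu/Q$ and $(1-\mu)/(1-Q)$ tend to one in probability. Every fixed absolute moment of these three variables is eventually bounded.

Let $\lambda(z)=\ln p(\mu+\sigma z)$. Direct differentiation gives
$$\lambda'(Z)=\frac{v}{Q(1-Q)}\big(-Z+\varepsilon(2Q-1)\big),$$
$$\lambda^{(i)}(Z)=\sigma^i(i-1)!\Big[\frac{(-1)^{i-1}(r-1)}{Q^i}-\frac{n-r-1}{(1-Q)^i}\Big].$$
So $\lambda'(Z)+Z\to0$, $\lambda''(Z)\to-1$, and $\lambda^{(i)}(Z)\to0$ for $i\ge3$, in every $L^k$ with $k<\infty$.

Fix $j\ge2$ and let $H=\sigma^{j-1}p^{(j-1)}(Q)/p(Q)$. This is a fixed polynomial in the derivatives above. Hence $(Z,H)$ has bounded moments and converges in law to $(Z_0,\varphi^{(j-1)}(Z_0)/\varphi(Z_0))$, where $\varphi$ is the standard normal density. Moreover $\mathbb EH=0$ once $\min(r,n-r)\ge j$, because $p^{(j-2)}$ then vanishes at $0$ and $1$.

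Let $(Z',H')$ be formed from $Q'$ in the same way. Then (4) reads
$$q_j=\frac{1+o(1)}{j!}\,\mathbb E\big[HH'\,(\kappa(Q,Q')/v)^j\big],$$
where
$$\frac{\kappa(Q,Q')}{v}=1+\frac\varepsilon2\big[(1-2\mu)(Z+Z')-|Z-Z'|\big]-\frac{ZZ'}n.$$
Expand the $j$-th power. The constant term and the term in $Z+Z'$ contribute nothing, since $\mathbb EH=0$. The terms beyond first order contribute $O(\varepsilon^2)$, since $1/n\le\varepsilon^2$. Therefore
$$\frac{q_j}\varepsilon\to-\frac1{2(j-1)!}\iint\varphi^{(j-1)}(z)\,\varphi^{(j-1)}(z')\,|z-z'|\,dz\,dz'=\frac{\int(\varphi^{(j-2)})^2}{(j-1)!}=\frac{\Gamma(j-\frac32)}{2\pi(j-1)!},$$
by integration by parts and Plancherel's identity.

Thus $q_j/\bar D\to c_j:=\Gamma(j-\frac32)/(2\sqrt\pi\,(j-1)!)$. These numbers satisfy $\sum_{j\ge2}c_jx^{j-1}=1-\sqrt{1-x}$.

The terms of (6) with $j>m$ total at most $2\bar D/m^2$, so we may pass to the limit term by term:
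$$\frac D{\bar D}\to1-\sum_{j\ge2}\frac{2c_j}{j(j+1)}=1-2\int_0^1(1-x)\big(1-\sqrt{1-x}\big)\,dx=\frac45.\qquad∎$$

### Proof of Theorem 3.4

The optimization separates over locations. Fix one location, and write $\omega$ for the response and $z_1,\dots,z_{Kd}$ for the lagged events. These variables have a common mean $\mu\in(0,1)$. They are jointly NA, by Theorem 3.1 and the independence of the locations.

*Convergence.* Each location's event sequence is stationary, nonconstant and finitely dependent. Its spectral density is therefore a nonzero trigonometric polynomial. Hence the covariance matrix of $z$ is positive definite.

Both losses satisfy $\partial_p^2L\ge1$. So the expected loss has a unique minimizer on the compact convex parameter set. The frequencies of the finitely many values of $(\omega,z)$ converge almost surely. Thus the average loss converges uniformly, and the estimator converges to that minimizer.

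*Sign.* Write the minimizer as $p=\beta_0+\sum_i\beta_iz_i$, and put
$$h=\sum_{i:\,\beta_i>0}\beta_i(z_i-\mu),\qquad\tilde p=p-h.$$
The affine function $\tilde p$ is feasible, because it is obtained from $p$ by freezing some arguments at $\mu$.

For both losses, the score $S=-\partial_pL(\omega,\tilde p)$ is increasing in $\omega$ and decreasing in $\tilde p$. So it is a nondecreasing function of $\omega$ and of the $z_i$ with $\beta_i<0$. The variable $h$ is centered and is a nondecreasing function of the other coordinates. Negative association gives $\mathbb E[Sh]\le0$. Hence
$$\mathbb EL(\omega,p)\ge\mathbb EL(\omega,\tilde p)-\mathbb E[Sh]+\tfrac12\mathbb Eh^2\ge\mathbb EL(\omega,\tilde p)+\tfrac12\mathbb Eh^2.$$
Minimality forces $\mathbb Eh^2=0$. By positive definiteness, no interaction $\beta_i$ is positive. Replacing $X$ by $-X$ gives the statement for $\omega^-$. ∎

### Proof of Theorem 3.5

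Write the model as $p_t=\beta_0+\sum_s\beta^s\omega_{t-s}$. Let $\beta_+$ and $\beta_-$ be the sums of the positive and negative parts of the $\beta^s$. Put $x=1-\beta_++\beta_->0$ and $v=\mu(1-\mu)$.

Stationarity gives $\beta_0=\mu x$, and feasibility gives $\beta_-\le\beta_0$. So $x\le1+\mu x$, that is, $x\le1/(1-\mu)$.

The innovations $\epsilon_t=\omega_t-p_t$ are martingale differences, and
$$x\sum_{t\le T}(\omega_t-\mu)=\sum_{t\le T}\epsilon_t+O(1).$$
Hence $D=\operatorname{Var}(\epsilon_t)/(vx^2)$.

The autocorrelations $\gamma_s$ of a binary sequence lie in $[-\mu/(1-\mu),\,1]$. Since $\operatorname{Var}(\epsilon_t)=\operatorname{Cov}(\epsilon_t,\omega_t)$,
$$\frac{\operatorname{Var}(\epsilon_t)}v=1-\sum_s\beta^s\gamma_s\ge x-\frac{\beta_-}{1-\mu}\ge x\,\frac{1-2\mu}{1-\mu}\ge x^2(1-2\mu).$$
Thus $D\ge1-2\mu$. Equality holds throughout for $d=1$ and $\beta_0=-\beta^1=\mu/(1-\mu)$. ∎
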